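\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{exmp}{Example}
\newcommand{\tolL}{\Delta^{\mathrm{L}}}
\newcommand{\tolU}{\Delta^{\mathrm{U}}}
\newcommand{\pl}{\underline{\pi}}
\newcommand{\pu}{\overline{\pi}}
\newcommand{\Reals}{\mathbb{R}}

\begin{document}

\title{Exact Worst-Case Jitter and Optimal Release Rules\\ for a Damper with Non-ideal Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A damper holds each packet so as to cancel the delay variation of the systems upstream of it. With non-ideal clocks, some jitter remains. Mohammadpour and Le Boudec bounded this jitter for a block of $K$ time-stamping systems followed by a classical damper. We improve their theorem in three ways. First, we compute the exact worst-case delay and jitter of classical dampers, for any number of blocks, with unequal clocks that adjacent systems may share. With synchronized clocks, the earlier jitter bound can be too large by a factor $(K+1)/2$. Second, for one block with separate clocks, bounded time-stamp errors and known ranges for the unmeasured delays, we determine the least worst-case jitter of \emph{any} release rule that uses no additional messages. A stateless rule with three header fields attains it, and also attains the least worst-case delay. When all systems have the same synchronization and time-stamp accuracy, its jitter has a bound independent of $K$. Third, for such a block with free-running clocks of equal quality and time stamps at its entrance, we determine the least worst-case delay variation between packets sent close together, as long as this value does not exceed the jitter of some unmeasured system. One stateful rule attains it at all these time scales, at the price of additional delay.
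\end{abstract}

\section{Introduction}\label{sec:intro}
Time-sensitive networks must guarantee both a worst-case delay and a small delay jitter. Dampers are a simple way to obtain the second guarantee \cite{verma,cruz}. Each queuing system records in the packet how early the packet is with respect to a known delay bound, and a downstream damper holds the packet for the total earliness. We call this the \emph{classical} rule. It needs no per-flow state.

The earliness and the holding time are measured with different, imperfect clocks. Mohammadpour and Le Boudec \cite[Theorem~1]{ml} quantified the effect for a block with $K$ time-stamping systems and one damper. Their jitter bound is
\begin{equation}\label{eq:ml}
V_{\mathrm{ML}}=\nu+\Delta+2K\epsilon+\overline{\psi}_{\mathrm{ML}}+\underline{\psi}_{\mathrm{ML}}.
\end{equation}
Here $\nu$ is the jitter of the systems that take no time stamps, $\Delta$ is the total tolerance of the damper, and $\epsilon$ is the measurement error per system. The last two terms are due to the clocks. They grow with the delay bounds, up to $2(K+1)\omega$ each, where $\omega$ is the time-error bound.

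This leaves two questions. Is \eqref{eq:ml} the true worst case of the classical rule? And how much of it is imposed by the clocks, whatever the rule? We answer them as follows.

We first compute the exact worst case of the classical rule on a path of several blocks (Theorem~\ref{thm:classical}). The clocks may have different parameters and may be shared by adjacent systems. In the setting of \eqref{eq:ml} the result has a closed form (Corollary~\ref{cor:classical}). It shows that \eqref{eq:ml} is valid but not tight in general.

Our main result, Theorem~\ref{thm:optimal}, concerns all rules that compute holding times from the time stamps of data packets, with unlimited headers and memory. It applies to one block with separate clocks. It assumes that each time stamp has bounded error, that arithmetic is exact, and that each unmeasured delay is only known to lie in a given interval. For every required minimum delay, it gives the least possible worst-case delay. It also gives the least possible worst-case jitter $V^\star$, and a stateless rule attains these limits. With identical parameters,
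\[
V^\star\le \nu_1+\Delta+\epsilon+4\omega ,
\]
where $\nu_1$ is the jitter incurred before the first time stamp (Corollary~\ref{cor:optimal}). By comparison, \eqref{eq:ml} reaches $\nu+\Delta+2K\epsilon+4(K+1)\omega$. The theorem also covers blocks where only some clocks are synchronized.

When no clock is synchronized, no rule can remove the term $\nu$. We show that it can still be removed between packets that are sent close together. For identical parameters and a block that starts with a time stamp, Theorem~\ref{thm:short} gives a bound on this short-term jitter that does not depend on $K$, $\nu$ or the delay bounds. This bound is optimal whenever it does not exceed the jitter of some unmeasured system.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:sys} gives the model. Section~\ref{sec:rules} defines three damping rules, which Sections~\ref{sec:classical}, \ref{sec:optimal} and~\ref{sec:short} analyze in turn. Section~\ref{sec:eval} compares the bounds numerically and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

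\section{Related Works}\label{sec:related}
The classical rule goes back to Verma, Zhang and Ferrari \cite{verma}, and the name ``damper'' to Cruz \cite{cruz}. Recent designs include \cite{glbf,cds,dldn}. The clock model that we use is due to Thomas and Le Boudec \cite{tl}. The closest work is \cite{ml}, from which we take the block decomposition and the model of tolerances. We know of no later improvement of its bound. It also treats dampers with a FIFO constraint and a second method of time stamping, which we do not study.

Releasing a packet at a fixed offset from a source time stamp is the usual playout buffer. Its jitter is evidently independent of the path if both ends are synchronized. Buffers based on source time stamps are also proposed for non-synchronized networks \cite{joung}, and tracking the source clock is the subject of clock recovery \cite{kim}. Example~3 of \cite{ml} uses two synchronized routers to measure the delay of a backbone. We do not claim these ideas. Our contribution is the exact optimum over all rules, together with rules that attain it.

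Our tools come from clock synchronization. The lower bounds use the shifting technique of Lundelius and Lynch \cite{ll}. Patt-Shamir and Rajsbaum \cite{pr} characterized the tightest time estimates in a given execution by distances in a graph, and the header of our stateless rule computes such distances along the path. Keeping guaranteed bounds on true time is due to Marzullo and Owicki \cite{mo}, and waiting until an instant has certainly passed is used in Spanner \cite{spanner}. The additional difficulty with dampers is that the decision changes the execution: holding a packet creates new uncertainty, by an amount that depends on the upstream delays. Finally, our stateful rule uses the one-point extension step for Lipschitz functions \cite{mcshane}.

\section{System Model}\label{sec:sys}
We consider one flow with a fixed path and a finite, arbitrary number of packets. True time is called TAI, and $x^+=\max(x,0)$.

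\subsection{Terminology}
As in \cite{ml}, a path has three kinds of systems.

A \emph{jitter-compensated system} (JCS) $i$ delays a packet by a local time $x_i\in[0,\delta_i]$. It takes a time stamp $a_i$ at arrival and a time stamp $w_i$ at departure. Each is within $\epsilon_i/2$ of the reading of its clock, so that
\begin{equation}\label{eq:err}
|w_i-a_i-x_i|\le\epsilon_i .
\end{equation}
Arithmetic on time stamps is exact. The analysis of the classical rule uses only \eqref{eq:err}, so there $\epsilon_i$ may include all the header errors considered in \cite{ml}.

A \emph{bounded-delay system} (BDS) $i$ takes no time stamps. Its delays, in TAI, lie in $[\pl_i,\pu_i]$, and the delays of any two packets differ by at most $\nu_i\le\pu_i-\pl_i$. We write $\pl,\pu,\nu$ for the sums over all BDSs under consideration.

A \emph{damper} reads the local arrival time $Q$ of a packet and computes a holding time $H\ge0$. It has tolerances $\tolL,\tolU\ge0$, and it delays the packet by a local time in
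\begin{equation}\label{eq:tol}
\big[(H-\tolL)^+,\;H+\tolU\big].
\end{equation}
We set $\Delta=\tolL+\tolU$.

A \emph{block} consists of JCSs $1,\dots,K$, with $K\ge1$, followed by a damper, which has index $n=K+1$. We call these $n$ systems \emph{elements}. BDS $i$ is the aggregate of the BDSs just before element $i$; its parameters are zero if there is none. We set $\delta=\sum_{i\le K}\delta_i$.

\subsection{Assumptions on the Clocks}
A clock has a stability bound $\rho>1$, a timing-jitter bound $\eta\ge0$ and a time-error bound $\omega$, with $\omega=\infty$ for a free-running clock \cite{tl,ml}. Without loss of generality, $\eta\le2\omega$.

We represent a clock by the curve of its points $(t,h)$, where $h$ is the reading at TAI $t$. The curve is continuous, non-decreasing in both coordinates and unbounded in both directions. It satisfies $|h-t|\le\omega$. If TAI advances by $y$ and the reading by $x$ between two of its points, then
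\begin{equation}\label{eq:clock}
y\le\rho x+\eta,\qquad x\le\rho y+\eta .
\end{equation}
This includes the strictly increasing clocks of \cite{tl}. It also includes the stalls and steps of size at most $\eta$ that \eqref{eq:clock} permits, and our worst-case scenarios may use them.

Define
\begin{equation}\label{eq:ul}
u(x)=\min(\rho x+\eta,\;x+2\omega),\qquad
\ell(x)=\max\Big(0,\;\frac{x-\eta}{\rho},\;x-2\omega\Big).
\end{equation}
A local duration $x$ corresponds to a TAI duration in $[\ell(x),u(x)]$. For $x\ge0$, the function $u(x)-x$ is concave and non-decreasing, with values in $[\eta,2\omega]$, and $\ell(u(x))=x$. For every real $x$, we have $u(\ell(x))=\max(x,\eta)$.

A subscript indicates the clock, or the element that uses it. We assume $\delta_i\ge\eta_i+2\epsilon_i$ for every JCS; the right-hand side is typically about $100$~ns.

\subsection{Delay Jitter}
An \emph{execution} is any choice of packets, clocks, delays and time stamps that satisfies the constraints above. The systems need not be FIFO. Let $d_k$ be the TAI delay of packet $k$.

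The \emph{worst-case delay} and the \emph{best-case delay} are the supremum and the infimum of $d_k$ over all packets and executions. The \emph{worst-case jitter} is the supremum of $d_k-d_m$ over all pairs of packets of the same execution. The \emph{jitter at scale $\theta$} is the same supremum, restricted to packets that enter at most $\theta$ apart in TAI.

\section{Taxonomy of Damping Rules}\label{sec:rules}
A \emph{rule} for a block is any function that computes $H$ when a packet reaches the damper. It may use all the values $a_i,w_i,Q$ of this packet and of the packets that reached the damper before it, and the local times of past releases. It may depend on all parameters of the block. It sends no messages of its own. We use three particular rules.

\subsection{Classical rule}
This is the default method of \cite{ml}, with a negative header treated as zero:
\[
H=\Big(\sum_{i\le K}\big(\delta_i-(w_i-a_i)\big)\Big)^+ .
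\]

\subsection{Certified rule}
This rule has a target $T$, and it holds a packet until the time stamps prove that its age is at least $T$. The header has three fields $(L,B,C)$, initially $(0,+\infty,-\infty)$. The field $L$ is a lower bound on the age of the packet, $B$ is an upper bound on its entry time, and $C+L$ is a lower bound on the present time.

With $\Omega_i=\omega_i+\epsilon_i/2$, JCS $i$ performs the following updates, in order:
\begin{enumerate}
\item $L\leftarrow L+\pl_i$;
\item $B\leftarrow\min(B,\;a_i+\Omega_i-L)$;
\item $L\leftarrow L+\ell_i(w_i-a_i-\epsilon_i)$;
\item $C\leftarrow\max(C,\;w_i-\Omega_i-L)$.
\end{enumerate}
The damper sets $L\leftarrow L+\pl_n$ and then $B\leftarrow\min(B,Q+\omega_n-L)$. The \emph{certified age} after a local waiting time $x$ is
\begin{equation}\label{eq:G}
G(x)=\max\big\{L+\ell_n(x)+(C-B)^+,\;\;Q+x-\omega_n-B\big\}.
\end{equation}
If $G(0)\ge T$, then $H=0$. Otherwise $H=\xi+\tolL$, where
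\begin{equation}\label{eq:xi}
\xi=\min\big\{u_n\big(T-L-(C-B)^+\big),\;\;T+B+\omega_n-Q\big\}>0
\end{equation}
solves $G(\xi)=T$. The rule keeps no state between packets.

\subsection{Smoothed rule}
This rule is for clocks with a common $\rho$. It limits the speed at which the decisions of the certified rule can change. Number the packets in order of arrival at the damper. For packet $k$, let $a^{(k)}$ be its arrival stamp at JCS~1, and let $z_k=Q_k+\xi_k$, with $\xi_k$ given by \eqref{eq:xi}. Set
\[
\phi(x)=\max(\rho x,\,x/\rho),\qquad F_{km}=\phi\big(\phi(a^{(k)}-a^{(m)})\big).
\]
Let $\hat z_k$ be the point nearest to $z_k$ in the interval
\begin{equation}\label{eq:Ik}
I_k=\bigcap_{m<k}\big[\hat z_m-F_{mk},\;\hat z_m+F_{km}\big],
\end{equation}
with $I_1=\Reals$. The holding time is $H_k=\hat z_k-Q_k+\tolL$. If the stamps $a^{(k)}$ are non-decreasing, only $m=k-1$ matters in \eqref{eq:Ik}, and the state consists of two numbers.

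\section{Delay Analysis of Classical Dampers}\label{sec:classical}
For a block $b$, define from its own parameters
\[
S_b^+=\delta+\sum_{i\le K}\epsilon_i+\tolU,\qquad
S_b^-=\Big(\delta-\sum_{i\le K}\epsilon_i-\tolL\Big)^+ .
\]
For a path of blocks, consider vectors $x\ge0$ with one coordinate per element and with $x_i\le\delta_i$ for every JCS. Let $\mathcal P^\pm$ be the set of such vectors that satisfy $\sum_{i\in b}x_i=S_b^\pm$ for every block $b$. Let $X_c$ be the sum of the $x_i$ over the elements that use clock $c$.

\begin{theorem}\label{thm:classical}
Consider a sequence of blocks whose dampers use the classical rule. Each clock has its own parameters. Assume that the elements that share a clock are consecutive on the path, with no BDS between them. Then the worst-case delay, the best-case delay and the worst-case jitter of the path are exactly
\[
\overline D=\pu+\max_{x\in\mathcal P^+}\sum_c u_c(X_c),\qquad
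\underline D=\pl+\min_{x\in\mathcal P^-}\sum_c \ell_c(X_c),\qquad
V=\nu+(\overline D-\pu)-(\underline D-\pl).
\]
\end{theorem}
Both optimization problems are linear programs. In the setting of \cite[Theorem~1]{ml}, they have explicit solutions.

\begin{corollary}\label{cor:classical}
Consider one block with $n$ separate clocks that have the same parameters $\rho,\eta,\omega$. Let $\tau=(2\omega-\eta)/(\rho-1)$ and $\tau'=\rho\tau+\eta$. Then $\overline D=\pu+S^++\overline\psi$ and $\underline D=\pl+S^--\underline\psi$, with
\begin{align}
\overline\psi&=n\eta+(\rho-1)\min\Big(S^+,\;\tau+\sum_{i\le K}\min(\delta_i,\tau)\Big),\label{eq:psiu}\\
\underline\psi&=\frac{\min(S^-,n\eta)}{\rho}+\Big(1-\frac1\rho\Big)\min\Big(S^-,\;\tau'+\sum_{i\le K}\min(\delta_i,\tau')\Big).\label{eq:psil}
\end{align}
\end{corollary}
Appendix~\ref{app:classical} proves both statements.

\begin{remark}
When $S^->0$, the clock terms of \cite[Theorem~1]{ml} are, in our notation,
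\[
\overline\psi_{\mathrm{ML}}=n\eta+(\rho-1)\min(S^+,n\tau),\qquad
\underline\psi_{\mathrm{ML}}=\frac{n\eta}{\rho}+\Big(1-\frac1\rho\Big)\min(S^-,n\tau').
\]
They are never smaller than \eqref{eq:psiu} and \eqref{eq:psil}. The upper one is exact if and only if $S^+\le\tau+\sum_i\min(\delta_i,\tau)$ or all $\delta_i\ge\tau$. The tightness statement of \cite{ml} therefore needs a restriction. Its scenarios put all clocks on the same branch of the minimum in \eqref{eq:ul}, and this is not always possible when slow and fast JCSs are mixed.
\end{remark}

\begin{exmp}
Take $\nu=\Delta=\epsilon_i=\eta=0$ and $\delta_1\ge n\tau'$, and let the other $\delta_i$ tend to $0$. Then $V\to8\omega$, whereas $V_{\mathrm{ML}}=4(K+1)\omega$.

Next, take $N$ blocks with $K=1$ and $S^+\ge2\tau$, where each damper shares its clock with the next JCS. There are $N+1$ clocks, so their contribution to $\overline D$ is at most $2(N+1)\omega$. Adding the per-block bounds of \cite{ml} gives $4N\omega$.
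\end{exmp}

\section{Delay Analysis of Optimal Dampers}\label{sec:optimal}
We now consider all rules for one block. Set
\begin{align*}
\kappa_i&=2\epsilon_i, & p_i&=2\omega_i+\epsilon_i, & q_i&=2\omega_i+\epsilon_i \qquad(i\le K),\\
\kappa_n&=\Delta, & p_n&=2\omega_n, & q_n&=2\omega_n+\Delta .
\end{align*}
The numbers $p_i$ and $q_i$ are the uncertainties on the TAI times at which a packet enters and leaves element $i$, as seen from that element alone. If the element can certify a delay $y_i$, the true delay may be larger by
\[
s_i(y_i)=u_i\big(u_i(y_i)+\kappa_i\big)-y_i .
\]
The function $s_i$ is concave and non-decreasing, and $s_i\ge\kappa_i+2\eta_i$. For $y\in\Reals_+^n$, define the accumulated uncertainties
\[
P_i=\sum_{k\le i}\nu_k+\sum_{k<i}s_k(y_k),\qquad P_i'=P_i+s_i(y_i),\qquad \Sigma=P_n',
\]
and
\begin{equation}\label{eq:W}
A=\min_{i\le n}(P_i+p_i),\qquad Z=\min_{j\le n}(q_j+\Sigma-P_j'),\qquad W(y)=\min(\Sigma,\;A+Z).
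\end{equation}
Thus $\Sigma$ is the uncertainty obtained by adding up durations, while $A$ and $Z$ are the uncertainties on the entry time and on the release time. For $T>\pl$, let
\[
\mathcal Y(T)=\Big\{y\in\Reals_+^n:\ y_i\le\ell_i(\delta_i-2\epsilon_i)\text{ for }i\le K,\ \ \sum_{i\le n}y_i=T-\pl\Big\},
\qquad U(T)=\max_{y\in\mathcal Y(T)}W(y).
\]
The function $W$ is finite, concave and piecewise linear. Hence $U(T)$ is the value of a linear program, and $U$ is concave and continuous on $(\pl,\infty)$. Finally, let
\[
R=\pu+\sum_{i\le K}u_i(\delta_i)+u_n(\tolU).
\]
Let $T^\star$ be the largest $T>\pl$ with $T+U(T)\le R$, or $T^\star=\pl$ if there is none.

\begin{theorem}\label{thm:optimal}
Consider one block with $n$ separate clocks, each with its own parameters. Assume $\nu_i=\pu_i-\pl_i$ for every BDS.
\begin{enumerate}
\item With the certified rule and a target $T>\pl$, every delay lies in $\big[T,\;\max(R,\,T+U(T))\big]$.
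\item Every rule with best-case delay at least $T>\pl$ has worst-case delay at least $\max(R,\,T+U(T))$.
\item The minimum of the worst-case jitter over all rules is
\[
V^\star=R-T^\star .
\]
The certified rule with target $T^\star$ attains it. Its worst-case delay is $R$, which is also the minimum over all rules.
\end{enumerate}
\end{theorem}
The proof, in Appendix~\ref{app:optimal}, has three steps. We first bound the gap between true and certified age. We then construct two scenarios with identical time stamps whose delays differ by $W(y)$. Last, we repeat this construction to handle rules with memory.

\begin{corollary}\label{cor:optimal}
In Theorem~\ref{thm:optimal}, let all clocks have the same $\rho,\eta,\omega$ and all JCSs the same $\epsilon$. Set $\beta=\nu+\rho(2K\epsilon+\Delta)+n(\rho+1)\eta$. Then
\begin{equation}\label{eq:closed}
V^\star\le\min\Big\{R-\pl,\;\;(1-\rho^{-2})(R-\pl)+\rho^{-2}\beta,\;\;\nu_1+\Delta+\epsilon+4\omega\Big\}.
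\end{equation}
Equality holds if $\omega=\infty$, and also if
\begin{equation}\label{eq:cond}
(\rho-1)(2\omega+2\epsilon+\Delta)\le2\eta+\epsilon .
\end{equation}
If $\omega=\infty$ and $\delta\ge\tolL+2K\epsilon+n\eta$, the worst-case jitter of the classical rule is $V^\star+(\rho-1/\rho)K\epsilon$.
\end{corollary}
See Appendix~\ref{app:closed} for the proof. Condition \eqref{eq:cond} holds for the synchronized clocks of Section~\ref{sec:eval}.

\begin{remark}
With identical free-running clocks, the classical rule is thus very nearly optimal. With synchronized clocks it can miss the optimum by an arbitrarily large factor, because the last term of \eqref{eq:closed} depends neither on $K$ nor on $\nu_2,\dots,\nu_n$.
\end{remark}

\begin{remark}
Separate clocks are needed only for the lower bounds. The guarantees of the certified rule hold however the clocks are shared.
\end{remark}

\section{Short-Term Jitter with Free-Running Clocks}\label{sec:short}
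With free-running clocks, the jitter of the classical rule is at least $\nu$ at every time scale, since it does not react to the delays of the BDSs. The next theorem shows what a rule with memory can achieve. Define
\[
J(\theta)=(\rho^4-1)\theta+\rho^3(\eta+\epsilon)+\rho\Delta+\eta,\qquad \gamma=\rho\epsilon+(\rho+1)\eta .
\]

\begin{theorem}\label{thm:short}
In Theorem~\ref{thm:optimal}, let all clocks have the same $\rho,\eta$ and $\omega=\infty$, and let all JCSs have the same $\epsilon$. Assume that no BDS precedes JCS~1.
\begin{enumerate}
\item The smoothed rule with a target $T>R+\gamma$ is well defined. Its delays lie in $[T-\gamma,\;T+U(T)+\gamma]$. For every $\theta\ge0$, its jitter at scale $\theta$ is at most $J(\theta)$.
\item If $\theta>0$ and $J(\theta)\le\max_j\nu_j$, then every rule has jitter at least $J(\theta)$ at scale $\theta$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:short} contains the proof. The factor $\rho^4$ has a simple origin. If the source clock is slow and the damper clock is fast, any rule must eventually stretch the local spacing of packets by $\rho^2$. The two clocks can then exchange their speeds while a BDS hides the change, which costs a second factor $\rho^2$.

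\begin{remark}
By \eqref{eq:pair} in the proof, packets that the smoothed rule releases within a time $t$ have entered within a time $\rho^4(t+J(0))$. An input arrival curve $\alpha$ therefore gives the output arrival curve $\alpha\big(\rho^4(t+J(0))\big)$, which does not depend on $K$, $\delta$ or $\nu$. The corresponding curve in \cite[Corollary~1]{ml} is $\alpha(t+V_{\mathrm{ML}})$.
\end{remark}

\section{Numerical Evaluation}\label{sec:eval}
We use the device parameters of \cite{ml}: $\rho-1=10^{-4}$, $\eta=2$~ns, $\epsilon=50$~ns, $\tolL=1~\mu$s and $\tolU=2$~ns. The block has nine JCSs: one with delay bound $30$~ms, four with $500~\mu$s and four with $5~\mu$s. No BDS precedes JCS~1. The BDS delays are constant, except possibly for one BDS whose delay range has width $1$~ms. Table~\ref{tab} evaluates the formulas.

\begin{table}[h]
\centering
\caption{Worst-case jitter of the block, in $\mu$s.}\label{tab}
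\begin{tabular}{|c|c|r|r|r|}
\hline
$\nu$ & $\omega$ & Bound of \cite{ml} & Classical rule, exact & Optimum $V^\star$\\
\hline
$0$ & $100$ ns & 5.902 & 3.138 & 1.452\\
$0$ & $1~\mu$s & 8.346 & 8.346 & 5.052\\
$0$ & $\infty$ & 8.346 & 8.346 & 8.345\\
\hline
$1$ ms & $100$ ns & 1005.902 & 1003.138 & 1.452\\
$1$ ms & $1~\mu$s & 1008.346 & 1008.346 & 5.052\\
$1$ ms & $\infty$ & 1008.346 & 1008.346 & 1008.345\\
\hline
\end{tabular}
\end{table}

In the last row, every rule has a worst-case jitter above $1$~ms. The smoothed rule nevertheless reduces the jitter at scale $1$~ms to about $1.46~\mu$s, which is optimal. With $T$ just above $R+\gamma$, its overall jitter bound is $1008.66~\mu$s, and its delay upper bound exceeds $R$ by about the same amount.

For unequal clocks, take four JCSs with delay bounds $500$, $5$, $5$ and $500~\mu$s. A single BDS with $\nu=1$~ms lies between JCSs~2 and~3. Only these two JCSs are synchronized, with $\omega=1~\mu$s. The classical rule has a jitter above $1$~ms. A fixed offset from the source time stamp cannot be used, because both ends are free-running. Taking $i=2$ and $j=3$ in \eqref{eq:W} gives $V^\star\le U(R)\le5.72~\mu$s.

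\section{Conclusion}\label{sec:conclusion}
We have replaced the jitter bound of \cite{ml} by the exact worst case of the classical rule. For one block with separate clocks and known BDS delay ranges, we have found the least jitter of any rule, and a stateless rule that attains it. For identical free-running clocks, we have also found the least short-term jitter, in the range given by Theorem~\ref{thm:short}. Our lower bounds do not cover rules that exchange control messages, or the joint optimization of several dampers on a path.

\appendices
\section{Proofs}

\subsection{A lemma on clocks}
For given clock parameters, let
\[
\mathcal M=\{(y,x)\in\Reals_+^2:\ y\le u(x),\ x\le u(y)\}.
\]
This set is convex. It contains $(x,x)$, $(u(x),x)$, $(x,u(x))$ and $(\ell(x),x)$ for all $x\ge0$. It is stable under the addition of $(v,v)$ with $v\ge0$. Call a finite sequence of points $(t,h)$ \emph{admissible} if $|h-t|\le\omega$ at each point and the increment from any point to any later one is in $\mathcal M$.

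\begin{lemma}\label{lem:clock}
(a) Every admissible sequence lies on a clock.

(b) Every increment in $\mathcal M$ is realized by a straight segment of some clock, starting at any given TAI time.

(c) Given two admissible sequences, translate the second by $(v,v)$. For $v$ large enough, their concatenation is admissible. The threshold on $v$ depends on the second sequence only through a lower bound on $t$ and an upper bound on $|h-t|$.
\end{lemma}
\begin{proof}
(a) Join the points by segments and extend both ends with slope $1$. This preserves $|h-t|\le\omega$. An increment along the curve is a convex combination of $(0,0)$ and of increments between the given points, plus a non-negative multiple of $(1,1)$. It is thus in $\mathcal M$, and it satisfies \eqref{eq:clock}.

(b) For the increment $(y,x)$, start with $h-t=(y-x)/2$. Since $|y-x|\le2\omega$, the two end points form an admissible sequence.

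(c) From a point of the first sequence to a point of the second, both coordinates increase by at least $v$ minus a constant. The two increases differ by a bounded amount. As $\rho>1$, \eqref{eq:clock} holds for large $v$. Together with $|h-t|\le\omega$, this places the increment in $\mathcal M$.
\end{proof}
By (c), a scenario for one packet can be appended to any execution, after a sufficient translation of all its times and stamps.

\subsection{Proofs of Theorem~\ref{thm:classical} and Corollary~\ref{cor:classical}}\label{app:classical}
Let $x$ be the vector of local delays of a packet. In a block, \eqref{eq:err} gives $H=(\delta-\sum_{i\le K}x_i+e)^+$ with $|e|\le\sum_i\epsilon_i$. By \eqref{eq:tol} and $\sum_{i\le K}x_i\le\delta$, the total local delay in block $b$ lies in $[S_b^-,S_b^+]$.

The elements that use clock $c$ hold the packet during a single interval, of local length $X_c$. Its TAI length is in $[\ell_c(X_c),u_c(X_c)]$. Increasing the damper coordinates turns $x$ into a point of $\mathcal P^+$. Scaling down the coordinates of each block turns it into a point of $\mathcal P^-$. Since $u_c$ and $\ell_c$ are non-decreasing, the TAI time spent outside the BDSs lies in $[\underline D-\pl,\,\overline D-\pu]$. Adding the BDS delays gives the three bounds.

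\textbf{Tightness.} Let $x\in\mathcal P^+$ be a maximizer. Choose stamps with $w_i-a_i=x_i-\epsilon_i$. The local delay of each damper then equals $H+\tolU$, which \eqref{eq:tol} allows. By Lemma~\ref{lem:clock}(b), let clock $c$ follow a segment with increment $(u_c(X_c),X_c)$ while the packet crosses its elements. With maximal BDS delays, the delay is $\overline D$.

Likewise, let $x\in\mathcal P^-$ be a minimizer and choose $w_i-a_i=x_i+\epsilon_i$. The local delay of each damper then equals $(H-\tolL)^+$. With increments $(\ell_c(X_c),X_c)$ and minimal BDS delays, the delay is $\underline D$.

The classical rule is invariant under translation of the stamps, so Lemma~\ref{lem:clock}(c) places both packets in one execution. Giving them the delays $\pl_i+\nu_i$ and $\pl_i$, respectively, in each BDS yields the jitter $V$. \qed

\textbf{Closed form.} From \eqref{eq:ul}, for $x\ge0$,
\[
u(x)=x+\eta+(\rho-1)\min(x,\tau),\qquad
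\ell(x)=x-\frac{\min(x,\eta)}{\rho}-\Big(1-\frac1\rho\Big)\min(x,\tau').
\]
Put $\delta_n=\infty$. On $\mathcal P^+$, we have $\sum_{i\le n}\min(x_i,\tau)\le\min\big(S^+,\sum_{i\le n}\min(\delta_i,\tau)\big)$. To obtain equality, raise the coordinates one at a time to $\min(\delta_i,\tau)$ until the total $S^+$ is used, and give any remainder to the damper. This proves \eqref{eq:psiu}.

On $\mathcal P^-$, we have $\sum_i\min(x_i,\eta)\le\min(S^-,n\eta)$ and $\sum_i\min(x_i,\tau')\le\min\big(S^-,\sum_{i\le n}\min(\delta_i,\tau')\big)$. Since $\eta\le\min(\delta_i,\tau')$, we can raise the coordinates in the same way, first all to $\eta$ and then to $\min(\delta_i,\tau')$. This gives equality in both bounds and proves \eqref{eq:psil}. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}
For a given packet, let $t_0$ be the TAI time at which it enters the block. Let $t_i$ and $t_i'$ be the TAI times at which it enters and leaves element $i$. Its delay is $d=t_n'-t_0$.

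\textbf{Item 1, lower end.} Let $L_i$ be the value of $L$ just after $\pl_i$ is added. For $i\le K$, let $\lambda_i=\ell_i(w_i-a_i-\epsilon_i)$ and $L_i'=L_i+\lambda_i$. By \eqref{eq:err}, $\lambda_i\le\ell_i(x_i)\le t_i'-t_i$. So no increment of $L$ exceeds the TAI delay of the corresponding system. This gives
\[
d\ge L_n+\ell_n(x_n),\qquad t_0\le t_i-L_i,\qquad t_n'\ge t_j'+L_n-L_j'+\ell_n(x_n)
\]
for $i\le n$ and $j\le K$. The stamps of JCS $i$ are within $\Omega_i$ of TAI, and the readings of the damper are within $\omega_n$. Hence
\[
t_0\le B,\qquad t_n'\ge C+L_n+\ell_n(x_n),\qquad t_n'\ge Q+x_n-\omega_n .
\]
Therefore $d\ge G(x_n)$. Either $G(0)\ge T$, or $x_n\ge\xi$ by \eqref{eq:tol}. As $G$ is non-decreasing, $d\ge T$ in both cases.

\textbf{Item 1, upper end.} If $G(0)\ge T$, then $H=0$ and $d\le R$. Otherwise $x_n\in[\xi,\xi+\Delta]$ and $G(\xi)=T$, and we show that $d\le T+U(T)$. Put $\lambda_n=\ell_n(\xi)$ and $L_n'=L_n+\lambda_n$. Then $L_n'=\pl+\sum_{i\le n}\lambda_i\le T$. Define
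\[
y_i=\min\big(\lambda_i,\ell_i(\delta_i-2\epsilon_i)\big)\quad(i\le K),\qquad y_n=T-\pl-\sum_{i\le K}y_i .
\]
Then $y_n\ge\lambda_n$ and $y\in\mathcal Y(T)$. We claim that
\begin{equation}\label{eq:slack}
t_i'-t_i-\lambda_i\le s_i(y_i)\qquad(i\le n).
\end{equation}
For a JCS, $x_i\le w_i-a_i+\epsilon_i\le u_i(\lambda_i)+2\epsilon_i$, and also $x_i\le\delta_i=u_i(\ell_i(\delta_i-2\epsilon_i))+2\epsilon_i$. Thus $x_i\le u_i(y_i)+\kappa_i$. Now \eqref{eq:slack} follows from $t_i'-t_i\le u_i(x_i)$ and $\lambda_i\ge y_i$. For the damper, $x_n\le u_n(\lambda_n)+\Delta$, so the left side of \eqref{eq:slack} is at most $s_n(\lambda_n)\le s_n(y_n)$.

The delay of BDS $i$ exceeds $\pl_i$ by at most $\nu_i$. Summing this and \eqref{eq:slack} over parts of the path gives
\begin{equation}\label{eq:three}
d\le L_n'+\Sigma,\qquad t_i-t_0\le L_i+P_i,\qquad t_n'-t_j'\le L_n'-L_j'+\Sigma-P_j' .
\end{equation}
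The first inequality gives $d\le T+\Sigma$. If all clocks are free-running, then $W(y)=\Sigma$ and we are done.

Otherwise $B$ is finite. For every $i\le n$, we have $B\le t_i+p_i-L_i\le t_0+P_i+p_i$, so $B\le t_0+A$. For $j\le K$, the first term of $G(\xi)=T$ and \eqref{eq:three} give
\[
T+B\ \ge\ L_n'+C\ \ge\ t_j'-q_j+L_n'-L_j'\ \ge\ t_n'-(q_j+\Sigma-P_j').
\]
The second term gives $T+B\ge Q+\xi-\omega_n\ge t_n'-q_n$. Hence $t_n'\le T+B+Z\le t_0+T+A+Z$. Altogether, $d\le T+W(y)\le T+U(T)$.

\medskip
The other two items rest on the following lemma.

\begin{lemma}\label{lem:shift}
Fix a rule and an execution, possibly without packets.

(a) The execution can be extended by a packet with delay at least $R$.

(b) Let $T>\pl$ and $y\in\mathcal Y(T)$ with $y_n>0$. Either the execution can be extended by a packet with delay less than $T$, or it has two extensions by one packet, with delays $d$ and $d+W(y)$ for some $d\ge T$.
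\end{lemma}
\begin{proof}
In the scenarios below, everything up to the arrival at the damper is chosen before $H$ is known, and $|h-t|$ has a bound that does not depend on $H$. By Lemma~\ref{lem:clock}(c), we can therefore first fix one translation that appends them to the given execution, and then apply the rule.

(a) Use maximal BDS delays and the increment $(u_i(\delta_i),\delta_i)$ at JCS $i$. Let the clock of the damper follow a segment with increment $(u_n(\tolU),\tolU)$ and then a segment with increment $(H,H)$. Release the packet at the end. Its delay is $R+H$.

(b) \emph{Step 1: TAI times.} Write $W=W(y)$, $Z_0=\min(Z,W)$ and $A_0=W-Z_0$. Then $0\le A_0\le A$ and $A_0+Z_0\le\Sigma$. Since $s_n\ge\Delta$ and $q_n\ge\Delta$, we also have $Z_0\ge\Delta$. Define
\[
\sigma(P)=(Z_0-\Sigma+P)^+-(A_0-P)^+,\qquad 0\le P\le\Sigma .
\]
The slopes of $\sigma$ are $0$ or $1$, and $\sigma(\Sigma)-\sigma(0)=W$. Put $\sigma_i=\sigma(P_i)$ and $\sigma_i'=\sigma(P_i')$. From $A_0\le P_i+p_i$ and $Z_0\le q_i+\Sigma-P_i'$, we obtain
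\begin{equation}\label{eq:sig}
\sigma_i\ge-p_i,\qquad \sigma_i'\le q_i .
\end{equation}
Moreover, $0\le\sigma_i'-\sigma_i\le s_i(y_i)$ and $\sigma_n'-\sigma_n\ge\min(Z_0,s_n(y_n))\ge\Delta$.

In scenario 1, BDS $i$ has delay $\pl_i$ and element $i$ has TAI delay $y_i$. This defines times $t_0,t_i,t_i'$, with total delay $T$. In scenario 2, the times are $t_0+\sigma(0)$, $t_i+\sigma_i$ and $t_i'+\sigma_i'$. BDS $i$ then has delay $\pl_i+\sigma(P_i)-\sigma(P_i-\nu_i)\in[\pl_i,\pu_i]$, and the total delay is $T+W$. In both scenarios, the departure from the damper is provisional until Step 4.

\emph{Step 2: local delays.} Fix an element and drop its index. Let
\[
m=u(y)-y,\qquad g=u(u(y)+\kappa)-u(y)-\kappa .
\]
Both lie in $[0,2\omega]$, and $s(y)=m+g+\kappa$. By Step 1, there is $\mu\in[0,1]$ such that
\[
\sigma'-\sigma=\mu(m+g)+\chi,
\]
where $\chi=\mu\kappa$ for a JCS and $\chi=\Delta$ for the damper. Let the local delay be $x=y+\mu m$ in scenario 1 and $x+\chi$ in scenario 2.

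The clock increment in scenario 1 is $(y,x)$. It is a convex combination of $(y,y)$ and $(y,u(y))$. The increment in scenario 2 is
\[
(x+\chi+\mu g,\;x+\chi)=\mu\,\big(u(u(y)+\kappa),\,u(y)+\kappa\big)+(1-\mu)(v,v),
\]
with $v=y$ for a JCS and $v=y+\Delta$ for the damper. So both increments are in $\mathcal M$. For JCS $i$, both local delays are at most $u_i(y_i)+2\epsilon_i\le\delta_i$, by the definition of $\mathcal Y(T)$.

\emph{Step 3: identical stamps.} Let $e_1$ and $e_2$ be the values of $h-t$ at the entrance of the element in the two scenarios. At the exit they are $e_1+\mu m$ and $e_2-\mu g$. Since no other element uses this clock, we may choose any
\[
e_1\in[-\omega,\;\omega-\mu m],\qquad e_2\in[-\omega+\mu g,\;\omega].
\]
The entrance reading in scenario 1 exceeds that in scenario 2 by $f=e_1-e_2-\sigma$. Thus $f$ can be any real number in the non-empty interval
\[
I=[-2\omega-\sigma,\;\;2\omega-\sigma'+\chi].
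\]
The exit reading in scenario 2 exceeds that in scenario 1 by $\chi-f$.

For a JCS, we have $0\le\chi\le2\epsilon$, and \eqref{eq:sig} shows that $I$ meets $[\chi-\epsilon,\epsilon]$. Choose $f$ in the intersection. Then $|f|\le\epsilon$ and $|\chi-f|\le\epsilon$. The midpoint of the two entrance readings and the midpoint of the two exit readings are therefore valid stamps in both scenarios. For the damper, \eqref{eq:sig} shows that $0\in I$. Choose $f=0$, so that $Q$ is the same in both scenarios.

\emph{Step 4: the decision.} The rule has the same input in both scenarios, so it returns the same $H$. Let $x\ge y_n>0$ be the provisional local delay of the damper in scenario 1.

If $H-\tolL<x$, take scenario 1 and let the clock of the damper follow the straight segment with increment $(y_n,x)$. Release the packet after the local time $(H-\tolL)^+<x$. It spends less than $y_n$ in the damper, so its delay is less than $T$.

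Otherwise, $H-\tolL=x+v$ with $v\ge0$. Add $(v,v)$ to the provisional release point in both scenarios. The local delays of the damper become $H-\tolL$ and $H+\tolU$, which \eqref{eq:tol} allows. The delays of the packet are $T+v$ and $T+v+W$.
\end{proof}

\textbf{Item 2.} By Lemma~\ref{lem:shift}(a), the worst-case delay is at least $R$. The first alternative of Lemma~\ref{lem:shift}(b) is excluded by assumption. So the worst-case delay is at least $T+W(y)$ for every $y\in\mathcal Y(T)$ with $y_n>0$. These points are dense in $\mathcal Y(T)$, because this set is convex and contains $(0,\dots,0,T-\pl)$. By continuity of $W$, the worst-case delay is at least $T+U(T)$.

\textbf{Item 3.} With target $T^\star$, all delays lie in $[T^\star,R]$. For $T^\star>\pl$ this is item~1. For $T^\star=\pl$, we always have $G(0)\ge T^\star$, so $H=0$ and the claim is immediate. By Lemma~\ref{lem:shift}(a), no rule has a worst-case delay below $R$.

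Suppose that some rule has worst-case jitter $V<R-T^\star$. Choose $T>T^\star$ with $V<R-T$. By the definition of $T^\star$, we have $U(T)>R-T>V$. So there is $y\in\mathcal Y(T)$ with $y_n>0$ and $W(y)>V$.

Start with a packet of delay $d_1\ge R$, and apply Lemma~\ref{lem:shift}(b) repeatedly. The first alternative never occurs, since it would give a jitter above $R-T>V$. So, after $k$ packets, there are two extensions with delays $d$ and $d+W(y)$. The first extension shows that $d\ge d_k-V$. Continue with the second, for which $d_{k+1}\ge d_k+W(y)-V$. After finitely many steps $d_k-d_1>V$, a contradiction. \qed

\subsection{Proof of Corollary~\ref{cor:optimal}}\label{app:closed}
Since $s_1\ge2\epsilon$ and $s_n\ge\Delta$, the minima in \eqref{eq:W} are reached at $i=1$ and $j=n$. Thus $A+Z=V_0$ for every $y$, where $V_0=\nu_1+\Delta+\epsilon+4\omega$. From $u(x)\le\rho x+\eta$, every $y\in\mathcal Y(T)$ satisfies
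\[
\Sigma\le U_0(T):=(\rho^2-1)(T-\pl)+\beta .
\]
Hence
\begin{equation}\label{eq:U0}
U(T)\le\min\big(U_0(T),V_0\big).
\end{equation}

Let $\tau$ be as in Corollary~\ref{cor:classical}, and fix $y\in\mathcal Y(T)$. If $u(y_i)+\kappa_i\le\tau$ for all $i$, then $\Sigma=U_0(T)$ and \eqref{eq:U0} is an equality. This always happens when $\omega=\infty$.

Otherwise, some $i$ has $u(y_i)+\kappa_i>\tau$. Then $u(u(y_i)+\kappa_i)=u(y_i)+\kappa_i+2\omega$. Also $y_i>\tau-2\omega-\kappa_i$, so $u(y_i)-y_i\ge2\omega-(\rho-1)(2\omega+\kappa_i)$. Therefore
\[
s_i(y_i)\ge\kappa_i+4\omega-(\rho-1)(2\omega+\kappa_i).
\]
There is at least one other element, and each other element $k$ has $s_k\ge\kappa_k+2\eta$. Under \eqref{eq:cond}, it follows that
\[
\Sigma\ge\nu_1+2\epsilon+\Delta+4\omega+2\eta-(\rho-1)(2\omega+2\epsilon+\Delta)\ge V_0 .
\]
So $W(y)=V_0$, and \eqref{eq:U0} is again an equality.

Solving $T+\min(U_0(T),V_0)\le R$ gives
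\[
T^\star\ge\max\big\{\pl,\;\;\pl+\rho^{-2}(R-\pl-\beta),\;\;R-V_0\big\},
\]
with equality when \eqref{eq:U0} is an equality for all $T>\pl$. This proves \eqref{eq:closed} and its equality cases.

Finally, let $\omega=\infty$ and $\delta\ge\tolL+2K\epsilon+n\eta$. Then \eqref{eq:closed} and Corollary~\ref{cor:classical} give
\begin{align*}
V^\star&=\nu+\rho(\delta+\tolU)+n\eta-(\delta-\tolL-2K\epsilon-n\eta)/\rho,\\
V&=\nu+\rho(\delta+\tolU+K\epsilon)+n\eta-(\delta-\tolL-K\epsilon-n\eta)/\rho .
\end{align*}
The difference is $(\rho-1/\rho)K\epsilon$. \qed

\subsection{Proof of Theorem~\ref{thm:short}}\label{app:short}
\textbf{Item 1.} The function $\phi$ is an increasing, subadditive bijection of $\Reals$. Both $\phi$ and its inverse are $\rho$-Lipschitz. By \eqref{eq:clock}, the signed differences $(y,x)$ between any two points of a clock, taken in either order, satisfy
\begin{equation}\label{eq:signed}
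y\le\phi(x)+\eta,\qquad x\le\phi(y)+\eta .
\end{equation}

Let $t^{(k)}$ be the TAI entry time of packet $k$. Its age on arrival at the damper is at most $R$, so $G(0)\le R<T$ and $\xi_k$ is defined. The proof of Theorem~\ref{thm:optimal}, item~1, applies to any local waiting time in $[\xi_k,\xi_k+\Delta]$. Hence every point $(t,h)$ of the damper's clock satisfies
\begin{equation}\label{eq:base}
z_k\le h\le z_k+\Delta\quad\Longrightarrow\quad T\le t-t^{(k)}\le T+U(T).
\end{equation}

\emph{The intervals $I_k$ are non-empty.} We have $F_{kk}=0$ and, by subadditivity, $F_{km}\le F_{kj}+F_{jm}$. Suppose that
\begin{equation}\label{eq:lip}
\hat z_m-\hat z_j\le F_{mj}
\end{equation}
for all $m,j<k$. Then $\hat z_m-F_{mk}\le\hat z_j+F_{kj}$ for all such $m,j$, so $I_k$ is non-empty. Choosing $\hat z_k\in I_k$ extends \eqref{eq:lip} to $m,j\le k$. By induction, \eqref{eq:lip} holds for all pairs.

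\emph{Delay bounds.} For every $k$, there are $m,m'\le k$ with
\begin{equation}\label{eq:wit}
\hat z_k-z_m\ge F_{km},\qquad z_{m'}-\hat z_k\ge F_{m'k}.
\end{equation}
For the first inequality, take $m=k$ if $\hat z_k\ge z_k$. Otherwise $\hat z_k=\hat z_j+F_{kj}$ for some $j<k$. By induction, $\hat z_k\ge z_m+F_{jm}+F_{kj}\ge z_m+F_{km}$ for some $m\le j$. The second inequality is symmetric.

Next, two points $(t,h)$ and $(t',h')$ of the damper's clock satisfy, for any packets $k,m$,
\begin{equation}\label{eq:comp}
h-h'\ge F_{km}\quad\Longrightarrow\quad t-t'\ge t^{(k)}-t^{(m)}-\gamma .
\end{equation}
Indeed, put $a=a^{(k)}-a^{(m)}$. By \eqref{eq:signed} for the damper, $\phi(t-t')\ge\phi(\phi(a))-\eta$, so $t-t'\ge\phi(a)-\rho\eta$. By \eqref{eq:signed} for JCS~1, $t^{(k)}-t^{(m)}\le\phi(a)+\rho\epsilon+\eta$.

Now take a point $(t,\hat z_k+v)$ of the damper's clock with $v\in[0,\Delta]$. Compare it, by \eqref{eq:wit} and \eqref{eq:comp}, with points whose readings are $z_m+v$ and $z_{m'}+v$. Applying \eqref{eq:base} to these two points gives
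\[
T-\gamma\le t-t^{(k)}\le T+U(T)+\gamma .
\]
Since $T-\gamma>R$, the point with $v=0$ comes after the arrival of packet $k$ at the damper. Thus $\hat z_k\ge Q_k$ and $H_k\ge\tolL$. So the rule is well defined, and the reading at the release lies in $[\hat z_k,\hat z_k+\Delta]$. The delay bounds follow.

\emph{Jitter at scale $\theta$.} Let $r_k$ be the TAI release time of packet $k$, and let $y=t^{(k)}-t^{(m)}$. By \eqref{eq:signed}, $a^{(k)}-a^{(m)}\le\phi(y)+\eta+\epsilon$. By \eqref{eq:lip} and \eqref{eq:signed}, $r_k-r_m\le\phi(F_{km}+\Delta)+\eta$. Subadditivity then gives
\begin{equation}\label{eq:pair}
r_k-r_m\le\max(\rho^4y,\,\rho^{-4}y)+J(0).
\end{equation}
Subtracting $y$ yields $d_k-d_m\le J(|y|)$.

\textbf{Item 2.} Fix $j$ with $\nu_j\ge J(\theta)$. As $J(\theta)>0=\nu_1$, we have $j\ge2$. Call the elements $i<j$ upstream and the others downstream. We describe the executions with all $\pl_i=0$. For the general case, add $\pl_1+\dots+\pl_i$ to all TAI times at element $i$. This is allowed for separate free-running clocks, and it changes no stamp and no difference of delays.

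\emph{A reference execution.} Let $\Gamma=\rho\theta+\eta+\epsilon$. The upstream clocks are $h=t/\rho+\epsilon/2$, with stamps $\epsilon/2$ below the readings. The downstream clocks are $h=\rho t$, with exact stamps. Packet $k\ge1$ enters at TAI $\rho k\Gamma$ and reaches the damper at once. Its stamps are $k\Gamma$ upstream and $Q_k=\rho^2k\Gamma$ downstream. It is released as early as \eqref{eq:tol} permits. Every finite prefix of this sequence is an execution.

Suppose that $H_k<\tolL$ for some $k$. Then packet $k$ has delay $0$. Replace the later packets by a single one that enters a time $\theta$ after packet $k$ and spends $\nu_j$ in BDS $j$. The two delays differ by at least $\nu_j\ge J(\theta)$, as required.

We may thus assume that every packet $k$ is released at the local time $E_k=Q_k+H_k-\tolL\ge\rho^2k\Gamma$. Let $0<\zeta<\rho^2\Gamma$. This lower bound on $E_k$ implies that some $k$ has
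\[
E_{k+1}-E_k\ge\rho^2\Gamma-\zeta .
\]
Keep packets $1,\dots,k+1$, and set $X=\rho^2\Gamma-\zeta+\Delta>0$.

\emph{An execution with the same stamps.} We change one segment of each clock and keep its former slope elsewhere. The increment of each new segment will satisfy \eqref{eq:clock}, and all other slopes lie in $[1/\rho,\rho]$. So the new curves are clocks.

Each upstream clock, from the passage of packet $k$, follows a segment of TAI length $\theta$ and local length $\rho\theta+\eta=\Gamma-\epsilon$. Packet $k+1$ enters, and crosses all upstream elements, at the end of this segment. The reading there is $(k+1)\Gamma-\epsilon/2$, so the stamp $(k+1)\Gamma$ remains valid.

Each downstream clock covers the local interval $[E_k,E_k+X]$ in the TAI time $\rho X+\eta$, instead of $X/\rho$. All downstream arrivals, and the releases of packets $1,\dots,k$, keep their local times. Since $Q_k\le E_k$, the arrivals of packets $1,\dots,k$ also keep their TAI times. The downstream arrival of packet $k+1$ is postponed by an amount between $0$ and $\rho X+\eta-X/\rho$. Its delay in BDS $j$ is therefore at least $\rho\Gamma-\theta\ge0$ and at most
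\[
\rho\Gamma-\theta+\rho X+\eta-\frac X\rho=J(\theta)-\rho\zeta+\frac{\zeta-\Delta}{\rho}\le\nu_j .
\]
So this is an execution, and the rule returns the same holding times as before.

Release packet $k+1$ as late as \eqref{eq:tol} permits, at the local time $E_{k+1}+\Delta\ge E_k+X$. It enters a time $\theta$ after packet $k$ and leaves at least $\rho X+\eta$ after it. Hence
\[
d_{k+1}-d_k\ge\rho X+\eta-\theta=J(\theta)-\rho\zeta .
\]
Letting $\zeta\to0$ completes the proof. \qed

\end{document}
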